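# How Far Is the Multilabel Power Watershed from a Watershed? Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—With two labels, thresholding the power watershed potential yields a maximum spanning forest (MSF) cut. With $N\ge3$ labels, choosing the largest potential need not. We determine how closely an MSF can follow the potentials in the worst case. For $q=2$, a region growing algorithm finds an MSF in which every pixel receives a label of potential at least $2^{1-N}$, and this constant is optimal. For any other $q\in(1,\infty)$ and $N\ge3$, no positive constant exists. For every $q\in(1,\infty)$, some MSF gives a label of largest potential to at least a fraction $2/N$ of the pixels, which is also optimal. For $q=2$ and fixed $N\ge5$, guaranteeing a constant above $2^{2-N}$ is NP-hard, even when some MSF follows the largest potential everywhere. The extremal examples are large, and can be realized on 8-connected 2D and 6-connected 3D lattices. For the 4-connected lattice, we prove only that the guaranteed potential is $O(\log^2N/N^2)$.

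**Index Terms**—Power watershed, random walker, optimal spanning forests, multilabel segmentation, rounding, lower bounds.

## 1 Introduction

The power watershed of Couprie, Grady, Najman, and Talbot [6] produces a potential, which measures the support for a label at each pixel, and a segmentation. With two labels, these outputs fit together exactly. Every pixel receives a label of potential at least $1/2$, and the resulting cut comes from a maximum spanning forest [6, Property 2].

For $N$ labels, one potential is computed per label and each pixel takes the largest [6, Eq. (21)]. The link with spanning forests is said to carry over to this setting [6, Section 3.4]. However, the largest-potential rule can produce a cut that comes from no MSF. In this paper, we ask how much of the two-label property can be recovered by *any* rule. We judge an MSF by its *confidence*, the smallest potential of an assigned label, and by its *agreement*, the fraction of pixels that receive a label of largest potential. Our contributions are as follows.

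1. For $q=2$, we give an algorithm with confidence at least $2^{1-N}$, whatever the size of the image. At each pixel, $N$ may be replaced by the number of labels of positive potential there.
2. We show that $2^{1-N}$ is optimal. Every pixel has a label of potential at least $1/N$, so requiring a watershed costs an exponential factor.
3. We show that the optimal guarantee on agreement is $2/N$ for every $q\in(1,\infty)$.
4. For $q\ne2$ in this range, we show that three labels suffice to rule out any guarantee on confidence, even relative to the largest potential at each pixel.
5. For $q=2$ and fixed $N\ge5$, we show that improving our guarantee by a constant factor greater than two is NP-hard, even on instances where agreement 1 is possible.

**TABLE 1.** Best guarantees valid on all finite graphs, for $1<q<\infty$.

| | Confidence | Agreement |
|---|---|---|
| $N=2$ (see [6]) | $1/2$ | $1$ |
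| $N\ge3$, $q=2$ | $2^{1-N}$ | $2/N$ |
| $N\ge3$, $q\ne2$ | $0$ | $2/N$ |

## 2 A Short Review of Related Work

### 2.1 Watersheds and Their Potentials

Watershed cuts were identified with optimal spanning forests in [7] and related to minimum cuts in [2]. The power watershed is the limit, as $p\to\infty$, of the minimizers of $\sum w_{ij}^p|x_i-x_j|^q$ [6], [15]. Its multilabel form has recently been used for instance segmentation [1].

Fita Sanmartín, Damrich, and Hamprecht [9] showed that, for $q=2$, the potential of a label is the fraction of MSFs that assign it. A uniformly random MSF therefore has expected agreement at least $1/N$. By a union bound, some MSF on $n$ vertices also has confidence at least $1/(nN)$. We know of no earlier bound on confidence that is independent of $n$ for $N\ge3$.

### 2.2 Connectedness and Rounding

The closest earlier work is that of Cheng and Zhang [5], who gave counterexamples to the connectedness of the regions produced by the random walker [10]. Their examples concern the largest-potential rule. Our lower bounds concern every MSF, and so apply to every way of repairing that rule for the power watershed.

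Rounding methods for multilabel relaxations [13], [14] control the cost of the boundary and impose no forest constraint. Confluent flows [4] round a flow to a forest, but control congestion.

### 2.3 Nonlinear Potentials

For $q\ne2$, the potentials need not sum to one. Such failures of additivity are well known for nonlinear harmonic measure on trees [12]. The convexity argument in our Appendix is adapted from the study of optimal and contractive sets in Banach spaces by Beauzamy and Maurey [3] and Davis and Enflo [8].

## 3 A Directed Model of the Power Watershed

### 3.1 Notation

Let $G=(V,E)$ have $n$ vertices, $m$ edges, and positive weights $w$. Each label $l\in[N]=\{1,\dots,N\}$ has a nonempty set of seeds. These sets are disjoint, and every component of $G$ contains a seed. Throughout, $N\ge2$ and $1<q<\infty$.

An MSF is a spanning forest of maximum weight among those with exactly one seed in each tree. It defines an *MSF labeling* $s:V\to[N]$.

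The potential $x^l$ is the output of [6, Algorithm 1] with value 1 on the seeds of label $l$ and 0 on the other seeds. That algorithm visits the plateaus by decreasing weight. It merges a plateau that contains no node of known potential, and otherwise minimizes $\sum|x_i-x_j|^q$ on it. We write $x=(x^1,\dots,x^N)$ and $x^B=\sum_{l\in B}x^l$.

**Definition 1.** *The confidence of a labeling $s$ is $\min_v x^{s(v)}(v)$. Its agreement is the fraction of vertices $v$ with $x^{s(v)}(v)=\max_l x^l(v)$.*

### 3.2 The Cell Graph

The *level* $\lambda(v)$ is the largest value such that $v$ is joined to a seed by edges of at least that weight. Seeds have level $\infty$. The *cell* of $v$ is its component in the graph of edges heavier than $\lambda(v)$. The level is constant on each cell, the cells partition $V$, and each seed is a cell by itself.

An edge between distinct cells $C,D$ has weight at most $\min(\lambda(C),\lambda(D))$. For each such edge of weight exactly $\lambda(C)$, we draw an *arc* $C\to D$. Levels do not decrease along arcs.

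**Property 1.** *Every cell has a directed path to a seed. A labeling that respects the seeds is an MSF labeling if and only if it is constant on cells and every cell has a directed path of constant label to a seed. Each potential $y=x^l$ is constant on cells and satisfies, at every unseeded cell $C$,*

$$\sum_{C\to D}\phi\big(y(D)-y(C)\big)=0,\qquad \phi(t)=|t|^{q-1}\operatorname{sign}t. \tag{1}$$

**Proof.** Identify all seeds to one root, so that MSFs become maximum spanning trees. A spanning tree is maximum exactly when the ends of every edge $uv$ are joined in the tree by edges of weight at least $w_{uv}$.

In a maximum tree, two vertices of a cell $C$ are therefore joined by edges heavier than $\lambda(C)$, hence inside $C$. The tree path from any $v$ to the root has weights at least $\lambda(v)$, so its first edge either stays in the cell of $v$ or is an arc. This proves the first assertion and the necessity of the condition.

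Conversely, take a maximum spanning tree of each cell. For each unseeded cell, add the first arc of a shortest path of constant label to a seed. The result is a spanning forest with the given labeling, and its path from any $v$ to the root has weights at least $\lambda(v)$. The criterion above then holds both for edges within a cell and for edges between cells.

Finally, the algorithm of [6] merges an unseeded cell $C$ into one node before reaching the weight $\lambda(C)$. At that weight, the node belongs to a plateau with a known value. Equation (1) is the stationarity condition on this plateau. □

We call *growing* the operation that gives an unlabeled cell the label of a labeled out-neighbor, starting from the seeds. By Property 1, any partial growth can be completed, and any completed growth is an MSF labeling.

**Property 2.** *If $y$ and $z$ satisfy (1) and $y(C)>z(C)$, then $y>z$ along some directed path from $C$ to a seed.*

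**Proof.** Let $U$ be the set of cells reachable from $C$ within $\{y>z\}$, and suppose that it contains no seed. Let $C'$ maximize $y-z$ on $U$. Every arc $C'\to D$ satisfies $y(D)-y(C')\le z(D)-z(C')$. Since $\phi$ is strictly increasing, (1) forces equality, so $D$ is also a maximizer in $U$. Then $C'$ has no path to a seed, a contradiction. □

In particular, potentials lie in $[0,1]$. For $q=2$, equation (1) says that $x(C)$ is the average of $x$ over the arcs leaving $C$, and $x(C)$ is a probability vector.

### 3.3 Circuits

**Definition 2.** *A circuit consists of seeds followed by a sequence of gates. Each gate is a new vertex joined to one or more distinct earlier vertices, its inputs. The edges from the $j$th gate to its inputs have weight $1/j$.*

The $j$th gate has level $1/j$ and is its own cell, with arcs to its inputs. Property 1 thus gives two rules:

- The potential of a gate is the coordinatewise *$q$-mean* of its inputs, where the $q$-mean of numbers $a_i$ is the minimizer of $\sum_i|t-a_i|^q$.
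- The MSF labelings are those in which each gate has the label of one of its inputs.

For every $q$, a one-input gate makes a *copy* and a two-input gate takes the midpoint. Hence every dyadic probability vector is the potential of some gate.

For example, a gate with inputs $(5,0,3)/8$ and $(0,5,3)/8$ has potential $(5,5,6)/16$. The largest-potential rule gives the inputs labels 1 and 2 and gives the gate label 3. No MSF does so.

Let $M\ge2$ be a power of two. The *chord* from $a$ to $b$ consists of vertices $z_0=a,z_1,\dots,z_M=b$, built by repeated bisection with two-input gates, so that $x(z_t)=(1-t/M)x(a)+(t/M)x(b)$.

**Property 3.** *Let $s$ be an MSF labeling with $s(a)=l\ne l'=s(b)$, and suppose that $x^{l'}(a)=x^l(b)=0$. Then, for some $0\le t<M$, we have $s(z_t)=l$, $s(z_{t+1})=l'$, and*

$$x^l(z_t)=\Big(1-\frac tM\Big)x^l(a),\qquad x^{l'}(z_{t+1})=\frac{t+1}M\,x^{l'}(b). \tag{2}$$

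**Proof.** Every vertex of the chord has label $l$ or $l'$. Let $z_t$ be the last one with label $l$. □

### 3.4 From Circuits to Images

Suppose that a lattice is partitioned into connected regions, one for each vertex of a circuit, with adjacent vertices represented by touching regions. Give weight 2 to the edges inside regions. Represent each circuit edge by one lattice edge of the same weight, and give all remaining edges a weight smaller than these. Place one seed pixel in the region of each seed.

The region of each gate is then a cell with the prescribed arcs, and no arc leaves the region of a seed. The potentials and MSF labelings are therefore those of the circuit, constant on each region. Suitable partitions exist in the following cases.

- **6-connected, 3D.** In the $n\times n\times2$ lattice, let region $i$ be row $i$ of the first slice together with column $i$ of the second.
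- **8-connected, 2D.** Reverse the list $1,\dots,n$ by $\binom n2$ adjacent transpositions, and write the successive lists as columns. Region $i$ consists of the entries equal to $i$.
- **4-connected, 2D, for planar circuits.** Every planar graph is a minor of a square lattice [16]. Extend the branch sets to a partition.

In the first two cases, all regions touch and have equal size. Thus *every* circuit can be realized in polynomial size, with confidence and agreement preserved.

## 4 Algorithm for Rounding in the Case $q=2$

Growing labels only where their potential exceeds a fixed threshold can get stuck, since a cell may find all its out-neighbors carrying labels that it cannot accept. We avoid this by giving each cell a shortlist that depends on its whole potential vector.

**Definition 3.** *A set $B\subseteq[N]$ is dominant for a probability vector $x$ if $1-x^B<2^{-|B|}$.*

**Property 4.** *There is a dominant set $H(x)$ contained in all the others, and it is nonempty. If $x$ has $k$ positive coordinates, then $x^l\ge2^{1-k}$ for every $l\in H(x)$.*

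**Proof.** The support $S$ of $x$ is dominant, and the empty set is not. Let $B,B'$ be dominant, with neither containing the other. Both are larger than $B\cap B'$, so

$$1-x^{B\cap B'}\le(1-x^B)+(1-x^{B'})<2^{-|B|}+2^{-|B'|}\le2^{-|B\cap B'|}.$$

Dominant sets are therefore closed under intersection, which gives $H(x)$. If $l\in H(x)$, then $l\in S$ and $S\setminus\{l\}$ is not dominant. This means that $x^l\ge2^{1-k}$. □

The set $H(x)$ is found by taking labels in decreasing order of potential, and stopping at the first $j$ for which the mass remaining after $j$ labels is below $2^{-j}$.

> **Algorithm 1: shortlist growing**
>
> **Data:** The cell graph and the potentials for $q=2$.
>
> **Result:** An MSF labeling $s$.
>
> Compute $H(C)=H(x(C))$ for every cell, and label the seeds.
>
> **while** some arc $C\to D$ has $C$ unlabeled, $D$ labeled, and $s(D)\in H(C)$ **do** set $s(C)=s(D)$.

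Each arc needs to be examined only once, when its head is labeled. The cost is $O(m+nN\log N)$ arithmetic operations and comparisons.

### 4.1 Justification of the Algorithm

**Theorem 1.** *Let $q=2$, and let $N(v)$ be the number of labels of positive potential at $v$. In whatever order the arcs are chosen, Algorithm 1 returns an MSF labeling with*

$$x^{s(v)}(v)\ge2^{1-N(v)}\ge2^{1-N}\qquad\text{for all }v.$$

*Moreover, $s(v)=l$ whenever $x^l(v)>1/2$.*

**Proof.** Every labeled cell, seeds included, satisfies $s(D)\in H(D)$. Also, $x^l>1/2$ implies $H(x)=\{l\}$. By Properties 1 and 4, it suffices to show that every cell is labeled.

Suppose that the algorithm stops with a nonempty set $U$ of unlabeled cells. Choose $B$ of least cardinality among the sets dominant at some cell of $U$, and put

$$\mu=\max_{C\in U}x^B(C)>1-2^{-|B|}.$$

Let $C\in U$ attain this maximum. Then $B$ is dominant at $C$, so $H(C)=B$ by minimality.

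Consider an arc $C\to D$. If $D\in U$, then $x^B(D)\le\mu$. If $D$ is labeled, then $s(D)\notin B$, because the algorithm has stopped. Hence $H(D)\not\subseteq B$, so $B$ is not dominant at $D$, and $x^B(D)<\mu$.

Since $x^B(C)=\mu$ is the average of these values, every out-neighbor of $C$ lies in $U$ and attains the maximum. The same holds for those cells in turn. Thus $C$ has no path to a seed, contradicting Property 1. □

The proof uses only averaging with positive coefficients and the existence of paths to the seeds. It applies to any finite absorbing Markov chain. In particular, it rounds the ordinary random walker, with the same guarantee, to regions connected to their seeds.

### 4.2 Optimality of the Constant

The exponential in Theorem 1 cannot be avoided, even when every plateau of the circuit has only two edges.

**Theorem 2.** *For every $N\ge2$ and $\varepsilon>0$, there is a circuit of two-input gates, with one seed per label, in which every MSF labeling has confidence at most $2^{1-N}+\varepsilon$. The same circuit works for all $q\in(1,\infty)$.*

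**Proof.** For each nonempty $A\subseteq[N]$, we build a set of vertices $V_A$, in order of increasing $|A|$. Let $V_{\{l\}}$ consist of the seed of label $l$. For $|A|\ge2$, consider all distinct $l,l'\in A$ and all pairs of distinct vertices

$$a\in V_{A\setminus\{l'\}},\qquad b\in V_{A\setminus\{l\}}.$$

Add a chord from $a$ to $b$ for each choice, and let $V_A$ be the union of these chords, endpoints included. By induction, $V_A$ contains the seeds of the labels in $A$, and its potentials are supported in $A$.

Fix an MSF labeling $s$. For $l\in A$, set

$$f(l,A)=\min\{x^l(v):v\in V_A,\ s(v)=l\}.$$

The set is nonempty because $V_A$ contains the seed of $l$.

Given distinct $l,l'\in A$, choose $a$ attaining $f(l,A\setminus\{l'\})$ and $b$ attaining $f(l',A\setminus\{l\})$. They have different labels, so their chord is present and Property 3 applies. The two factors in (2) sum to $1+1/M$. Their product is therefore at most $\gamma^2$, where $\gamma=(1+1/M)/2$. Hence

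$$f(l,A)\,f(l',A)\le\gamma^2\,f(l,A\setminus\{l'\})\,f(l',A\setminus\{l\}). \tag{3}$$

Let $g_k$ be the geometric mean of $f(l,A)$ over all pairs with $l\in A$ and $|A|=k$. Multiply (3) over all $(A,l,l')$ with $|A|=k$. By symmetry, all pairs of size $k$ occur equally often on the left, and all pairs of size $k-1$ occur equally often on the right. It follows that $g_k\le\gamma g_{k-1}$.

Since $g_1=1$, some $l$ satisfies $f(l,[N])\le\gamma^{N-1}$. For large $M$, this is at most $2^{1-N}+\varepsilon$. □

## 5 Further Results

### 5.1 Agreement with the Largest Potential

One might hope to reach an MSF by changing the largest-potential labeling at only a few pixels. With many labels, nearly all of them may have to change.

**Theorem 3.** *Let $1<q<\infty$ and $N\ge2$. Every seeded graph has an MSF labeling of agreement at least $2/N$. For every $\varepsilon>0$, there is a circuit with at most two inputs per gate in which every MSF labeling has agreement at most $2/N+\varepsilon$.*

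**Proof.** Choose a maximizing label at each vertex. The two labels chosen most often, say 1 and 2, account for at least $2n/N$ vertices. By Property 2, we can grow label 1 over $\{x^1>x^2\}$ and label 2 over $\{x^2>x^1\}$. Next, grow these two labels as far as possible. Then complete the growth arbitrarily.

Consider a vertex whose chosen label is 1 or 2. If $x^1\ne x^2$ there, it has received that label. If $x^1=x^2>0$, Property 2 with $z=0$ gives it a path to a seed of label 1. It has then received label 1 or 2, both of which are maximizing. If $x^1=x^2=0$, every label is maximizing. This proves the first claim.

For the second, fix an integer $K\ge1$ and a dyadic number $0<\eta\le1/(2N(K+1))$. Choose a dyadic probability vector $z$ with $|z_l-1/N|<\eta/8$ for all $l$. For all $\alpha,\beta\in\mathbb Z_{\ge0}^N$ with coordinate sums $K+1$ and $K$ respectively, build distinct gates $a_\alpha$ and $b_\beta$, called *hubs*, with

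$$x(a_\alpha)=z+\eta\big(\alpha-(K+1)z\big),\qquad x(b_\beta)=z-\eta(\beta-Kz).$$

This is possible because these are dyadic probability vectors.

Let $\mathbf e_l$ be the $l$th unit vector. For each $\beta$ and $l$, add a *target* gate with inputs $a_{\beta+\mathbf e_l}$ and $b_\beta$. Its potential is $(1-\eta/2)z+(\eta/2)\mathbf e_l$, whose unique maximizing label is $l$.

A target can receive label $l$ only if one of its hubs does. The targets of a given hub have distinct maximizing labels, so there are no more agreeing targets than hubs. The ratio of hubs to targets is

$$\frac{\binom{K+N}{N-1}+\binom{K+N-1}{N-1}}{N\binom{K+N-1}{N-1}}=\frac1N\Big(1+\frac{K+N}{K+1}\Big),$$

which is at most $2/N+\varepsilon/2$ for large $K$. Finally, attach the same number of copies to each target, enough that targets and their copies make up a fraction $1-\varepsilon/2$ of the vertices. □

### 5.2 The Case $q\ne2$

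For other exponents, circuits can approximate the median. The following property is proved in the Appendix.

**Property 5.** *Let $q\in(1,\infty)\setminus\{2\}$ and $0<\delta<1$. There is a circuit with three seeds and at most three inputs per gate in which, for any seed values in $[0,1]$, the value of a designated output gate is within $\delta$ of their median.*

**Theorem 4.** *Let $q\in(1,\infty)\setminus\{2\}$, $N\ge3$, and $0<\varepsilon\le1$. There is a circuit with at most three inputs per gate in which every MSF labeling has a vertex $v$ with*

$$x^{s(v)}(v)\le\varepsilon\max_l x^l(v).$$

**Proof.** We use three seeds and leave any others isolated. Let $\delta=\varepsilon^2/12$. Join each pair of the three seeds by a chord with $M\ge4/\varepsilon$. Apply the circuit of Property 5 to these seeds. Its output $h$ has all potentials at most $\delta$. For every two distinct chord vertices $a,b$, add another instance of that circuit with $a,b,h$ in place of its seeds.

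Suppose that an MSF labeling $s$ violates the stated inequality at every vertex. Name the three labels $i,j,k$ so that $s(h)\ne k$. The chord between seeds $i$ and $k$ has consecutive vertices $a,a'$ labeled $i,k$. Since $\max_lx^l(a')\ge1/2$, we have $x^k(a')>\varepsilon/2$. Therefore $x^k(a)\ge\varepsilon/4$, while $x^j(a)=0$. Likewise, there is a chord vertex $b$ labeled $j$ with $x^k(b)\ge\varepsilon/4$ and $x^i(b)=0$.

The output $o$ built on $a,b,h$ has the label of one of these vertices, so $s(o)\in\{i,j\}$. Taking medians in each coordinate gives

$$x^i(o)\le2\delta,\qquad x^j(o)\le2\delta,\qquad x^k(o)\ge\varepsilon/4-\delta.$$

As $2\delta\le\varepsilon(\varepsilon/4-\delta)$, the stated inequality holds at $o$, a contradiction. □

### 5.3 Computational Complexity

A particular image may admit a much better MSF than Theorem 1 promises, but finding one is hard. We use a theorem of Guruswami and Lee [11]: *for fixed $N\ge2$, given a $2N$-uniform hypergraph, it is NP-hard to distinguish the case where some $N$-coloring shows all colors on every hyperedge from the case where every $N$-coloring has a monochromatic hyperedge.*

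**Theorem 5.** *Let $q=2$, and fix $N\ge5$ and $0<\varepsilon<1/N-2^{2-N}$. It is NP-hard to distinguish between the following cases:*

1. *Some MSF labeling has agreement 1, and hence confidence at least $1/N$.*
2. *Every MSF labeling has confidence at most $2^{2-N}+\varepsilon$.*

**Proof.** Take one seed per label. For each hypergraph vertex, create a hub gate whose inputs are the $N$ seeds. For each hyperedge $e$ and label $c$, take an instance $\Gamma_{e,c}$ of the circuit of Theorem 2 on the labels $[N]\setminus\{c\}$, with error $\varepsilon/2$.

Modify each gate of $\Gamma_{e,c}$ so that its inputs are $R$ copies of each of its two original inputs, together with the $2N$ hubs of $e$. As $R\to\infty$, the potentials converge to their original values. Fix a constant $R$ for which they differ by at most $\varepsilon/2$. The construction has linear size.

Suppose that a coloring shows all colors on every hyperedge, and use it to label the hubs. Each modified gate then has every label among its inputs and can take a maximizing one. Copies follow their inputs, and all labels are maximizing at the hubs. This gives case 1.

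Suppose instead that every coloring has a monochromatic hyperedge. In any MSF labeling, the hubs of some $e$ share a label $c$. If a gate of $\Gamma_{e,c}$ takes label $c$, its potential for that label is at most $\varepsilon/2$. Otherwise, the labeling is valid for the unmodified circuit, and Theorem 2 gives case 2. □

### 5.4 Smaller Examples and Planar Examples

The circuit of Theorem 2 is very large. Exponential size is necessary for exponentially small confidence when $q=2$, by the bound $1/(nN)$ of Section 2.1. A sparser use of chords gives smaller examples, as well as planar ones.

**Property 6.** *Let $1<q<\infty$.*

1. *For even $N$, there is a circuit with at most $2^{N^2/4}+N$ vertices in which every MSF labeling has confidence at most $2^{-N/4}$.*
2. *For $N=k+2\ge4$, there is a planar circuit, with several seeds allowed per label, in which every MSF labeling has confidence at most $\big((1+2\ln k)/k\big)^2$.*

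**Proof.** Split the labels into $r$ rows and $k$ columns. We maintain one current vertex per row, initially its seed. For $j=1,\dots,k$, start a current column vertex at a seed of column $j$, and let it meet rows $i=1,\dots,r$ in turn. At a meeting, build the chord from the row vertex to the column vertex. Then continue the construction separately for each $0\le t<M$, with $z_t$ as the row vertex and $z_{t+1}$ as the column vertex.

After meeting $(i,j)$, both vertices have potentials supported on rows at most $i$ and columns at most $j$. Before each meeting, each vertex therefore has zero potential for the label of the other. Given an MSF labeling, Property 3 selects a branch along which the current vertices keep their labels. Their potentials for these labels are multiplied by the factors in (2).

For part 1, take $r=k=N/2$ and $M=2$, with one seed per label. There are $2^{k^2}-1$ gates. The two factors at each meeting have product $1/2$, so the $2k$ final potentials have product $2^{-k^2}$. One of them is at most $2^{-k/2}$.

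For part 2, take $r=2$ and $M\ge k$, and use new column seeds in each branch. Let $a_{ij}=t/M$ at meeting $(i,j)$ of the selected branch. If a row ends with potential at most $k^{-2}$, we are done. Otherwise, $\sum_ja_{ij}\le2\ln k$ for both rows, so some $j$ has $a_{1j}+a_{2j}\le4\ln k/k$. That column ends with potential

$$(a_{1j}+1/M)(a_{2j}+1/M)\le\big((1+2\ln k)/k\big)^2.$$

To see planarity, give each branch an empty disk with its current vertices on the boundary. A new column seed is placed inside, and the disk is shrunk to have that seed and the two row vertices on its boundary. At a meeting, let $c$ be the third current vertex. Draw the path $z_0,\dots,z_M$ across the disk. Draw the remaining chord edges, which are nested or disjoint, on the side away from $c$. The other side splits into $M$ empty disks with corners $z_t,z_{t+1},c$, one for each new branch. □

Thus, even on the 4-connected lattice, an MSF cannot always keep within a constant factor of the value $1/N$.

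## 6 Conclusion

We have determined how far the two-label forest property of the power watershed extends. For $q=2$, confidence $1/2$ becomes $2^{1-N}$ and full agreement becomes $2/N$. Each bound is attained by a simple growing procedure, and neither can be improved. Among the exponents in $(1,\infty)$, only $q=2$ admits a positive guarantee on confidence with three or more labels.

These are worst-case statements about tied weights, and they make no prediction about typical images. Three questions remain open. The first is whether confidence $N^{-O(1)}$ is always possible on planar graphs for $q=2$. The second is the joint dependence on $n$ and $N$. The third is whether $2^{1-N}$ remains optimal when regions need only be connected to their seeds, without coming from an MSF.

## Appendix

**Proof of Property 5.** Let $K\subseteq[0,1]^3$ be the closure of the set of potential vectors in circuits with three seeds, one per label, and at most three inputs per gate. It contains the unit vectors and is closed under midpoints, so it is convex. It is also closed under the coordinatewise $q$-mean $\mathcal M$ of three vectors. This mean is continuous and commutes with translations and with multiplication by real scalars. We first show that $0\in K$.

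For $\nu\in\mathbb R^3$ with no zero coordinate, put

$$u_1=(1/\nu_1,\,0,\,-1/\nu_3),\qquad u_2=(0,\,1/\nu_2,\,-1/\nu_3),\qquad u_3=-u_1-u_2.$$

The first two coordinates of $\mathcal M(u_1,u_2,u_3)$ vanish. The third does not, since $\phi(2)\ne2\phi(1)$ for $q\ne2$. After negating all three vectors if necessary,

$$\nu\cdot u_i=0\quad(i=1,2,3),\qquad \nu\cdot\mathcal M(u_1,u_2,u_3)<0. \tag{4}$$

Take $\nu=(1,1,1)$ and add small multiples $tu_i$ to the barycenter of the unit vectors. The three resulting points lie in $K$, and their mean lies outside the plane of the unit vectors. Hence $K$ has nonempty interior.

Suppose that $0\notin K$. The open set $\{ty:0<t<1,\ y\in\operatorname{int}K\}$ then meets the boundary of $K$. Points with a unique supporting plane are dense in the boundary of a convex body, so we may choose such a point $z=ty$ in this set. Let $\nu$ be its inward normal. From $\nu\cdot y>\nu\cdot z=t\,\nu\cdot y$, we get $\nu\cdot z>0$. Consequently $\nu_i=\nu\cdot\mathbf e_i\ge\nu\cdot z>0$ for each $i$, and (4) applies.

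Perturb the vectors in (4) so that every $\nu\cdot u_i$ is positive while the last inequality persists. Since the supporting plane at $z$ is unique, $z+\tau u_i\in K$ for small $\tau>0$. Their mean $z+\tau\mathcal M(u_1,u_2,u_3)$ belongs to $K$ but lies strictly on the outer side of that plane. This contradiction proves that $0\in K$.

Choose a gate whose three potentials are at most $\delta$, and let $F$ give its value as a function of the three seed values. Then $F(\mathbf e_i)\le\delta$ for each $i$. As a composition of $q$-means, $F$ is nondecreasing in each argument and commutes with affine maps of the real line. For $0\le a\le b\le c\le1$, we obtain

$$b-\delta\le b-(b-a)F(\mathbf e_1)=F(a,b,b)\le F(a,b,c)$$

and

$$F(a,b,c)\le F(b,b,c)=b+(c-b)F(\mathbf e_3)\le b+\delta.$$

The other orderings are treated in the same way. □
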